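# The Price of Learning Risk from Rankings: Fair Worker Selection with Batch Preference Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rankings of single tasks determine neither the mean nor the variance of a worker's reward. We study fair worker selection when a platform may rank batches of unequal size by their total reward, reviewing each task at most once. Rewards are independent and lie in $[0,1]$, their means are bounded below, and the average of the means is known (it is $1/2$ in our lower bounds). No parametric model is assumed. We prove that pairwise batch comparisons determine every reward distribution, and we then find what it costs to learn risk in this way. For a fixed number $K\ge3$ of workers and a utility with a positive continuous derivative, the minimax fairness regret over $T$ rounds is $\Theta(\sqrt T)$ when quality is the mean and $\Theta(T^{3/4})$ when it is the mean-variance. If the densities are bounded by a known $\beta\ge2$, the mean-variance rate is $\min\{\beta\sqrt T,T^{3/4}\}$ up to a factor $\sqrt{\log T}$. For the conditional value-at-risk, the regret is $o(T)$ but $\Omega(T/\log^8T)$, even with densities bounded by $5$.**

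***Index Terms*—Mobile crowdsourcing, mean-variance bandit, utility-based fairness, preference feedback, minimax regret.**

## I. Introduction

A crowdsourcing platform wants workers who perform well and consistently, and it must share tasks fairly in order to keep them. Chen, Cai and Zhang [1] combine these goals by selecting each worker with probability proportional to a utility of her mean-variance. Their model joins fairness of exposure [2], [3] with risk-averse bandits [4]. They also point out that evaluators often find it much easier to rank outcomes than to score them.

However, the target in [1] changes with the feedback. With numerical rewards, quality is the mean-variance of the reward. With rankings, it is built from the Borda scores of a multinomial logit (MNL) model. Some change is unavoidable, since applying one increasing function to all rewards preserves every ranking of single tasks while altering means and variances. This leaves the question behind the model unanswered: *can a platform that never sees a reward learn the same fair, risk-averse policy as one that does?*

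Earlier work on rankings learns an order under a shared noise distribution [5], [6], or the parameters of an MNL or Gaussian model [7], [8]. Comparisons between teams have been used to find a winning team [9]. Means can be learned from one bit per sample or per batch [10], [11], but there the bit compares a reward with numbers chosen by the learner. Our platform has no numerical thresholds. It can, however, ask whether ten tasks by one worker were worth more in total than twelve by another. Building a scale by concatenation is the classical idea of extensive measurement [12]. Here the objects being concatenated are random, and their randomness is what we need to measure. The nearest uniqueness results that we know recover a random walk from its distributions on a half-line [13] or, generically, from its return probabilities [14].

**Main Contributions.** We add such *batch preference feedback* to the model of [1]. We show that it identifies all reward distributions up to a common scale, so that every weakly continuous measure of quality admits sublinear fairness regret. The rate depends sharply on the measure. For fixed $K\ge3$, under Assumptions II.1–II.3 below, we prove the following.

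| Quality | Reward distributions | Minimax fairness regret |
|---|---|---|
| Mean | arbitrary | $\Theta(\sqrt T)$ |
| Mean-variance | density at most $\beta\ge2$ | $\min\{\beta\sqrt T,T^{3/4}\}$, up to $\sqrt{\log T}$ |
| Mean-variance | arbitrary | $\Theta(T^{3/4})$ |
| Conditional value-at-risk (CVaR) | arbitrary, or density at most $5$ | $o(T)$ and $\Omega(T/\log^8T)$ |

With numerical rewards, plug-in estimates give $O(\sqrt T)$ in every row. Thus, for bounded densities, rankings are almost as good as numbers for the mean-variance, while for tail risk they allow no polynomial rate of learning. The first three upper bounds are attained by an explicit algorithm, MVFB. The lower bounds hold for all adaptive choices of batches.

## II. Fair Bandit with Batch Preference Feedback

In this section, we define the model and show that its feedback identifies the rewards. All proofs are in the Appendix.

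### A. Problem Formulation

Fix integers $K\ge3$, $2\le L<K$ and $1\le m\le L-1$. At round $t\in[T]$, the platform chooses $\boldsymbol p_t\in[0,1]^K$ with $\sum_ip_{i,t}=L$. It draws a set $S_t$ of $L$ workers with these marginals, for example by dependent rounding [15]. Each selected worker completes one task. The rewards of worker $i$ have distribution $\nu_i$, mean $\mu_i$ and variance $\sigma_i^2$. All rewards are independent, and none is shown to the platform.

At the end of a round, the platform may request one *review*. It names at most $L$ workers, not necessarily in $S_t$. For each, it submits a nonempty *batch* of her completed tasks that have not been reviewed before. The evaluator returns the top $m$ batches in order of total reward, with ties going to the smaller index.

As in [1], there are $L$ tasks and at most one ranking per round, and each outcome is inspected at most once. Single-task batches with distribution functions $x^{\theta_i}$ give the MNL feedback of [1].

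Multiplying all rewards by a constant changes no review, so a unit has to be fixed. We use the average reward of the crowd.

**Assumption II.1.** Each $\nu_i$ is supported on $[0,1]$, and $\mu_i\ge\mu_0$ for a known $\mu_0>0$. The average $\bar\mu=K^{-1}\sum_i\mu_i$ is known.

Let $\mathcal D_\beta$ be the set of such instances in which every $\nu_i$ has a density at most $\beta$. The set $\mathcal D_\infty$ has no density requirement.

The *quality* $w_i=w(\nu_i)$ takes values in a compact interval $I$. For the mean-variance $w_i=\rho\mu_i-\sigma_i^2$, with $\rho>0$, we take $I=[-1/4,\rho]$. For the mean and CVaR we take $I=[0,1]$. The conditions on the utility are those of [1].

**Assumption II.2.** The utility $f:I\to[\lambda,\infty)$ is $M$-Lipschitz, $\lambda>0$, and $\Gamma:=\max f/\min f\le(K-1)/(L-1)$.

The optimal fair policy and the fairness regret are
$$p_i^*=p_i(\boldsymbol w):=\frac{Lf(w_i)}{\sum_jf(w_j)},\qquad \mathrm{FR}_T=\sum_{t=1}^T\|\boldsymbol p_t-\boldsymbol p^*\|_1 .$$
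Let $\mathcal R_T(\beta)$ be the infimum over algorithms of $\sup_{\mathcal D_\beta}\mathbb E[\mathrm{FR}_T]$. For positive vectors $a,b$ we have $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|a\|_1$. Hence
$$\|\boldsymbol p(\boldsymbol w)-\boldsymbol p(\boldsymbol w')\|_1\le\frac{2LM}{\lambda K}\|\boldsymbol w-\boldsymbol w'\|_1.\tag{1}$$
The mean-variance regret of [1], $\sum_t\max\{\langle\boldsymbol p^*-\boldsymbol p_t,\boldsymbol w\rangle,0\}$, is at most $(\rho+1)\mathrm{FR}_T$, so our upper bounds also apply to it.

The next assumption is used only for lower bounds. The sigmoid utility of [1] meets its condition on $f$.

**Assumption II.3.** We have $\bar\mu=1/2$, and $f$ has a positive continuous derivative on $I$.

### B. Identifiability

Write $X^{(n)}$ for the sum of $n$ independent copies of $X$.

**Theorem II.4.** *Let $(X,Y)$ and $(\tilde X,\tilde Y)$ be pairs of independent, bounded, nonnegative random variables with positive means. Suppose that the same numbers $W(n,k)$, $n,k\ge1$, satisfy*
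$$\mathbb P(X^{(n)}>Y^{(k)})\le W(n,k)\le\mathbb P(X^{(n)}\ge Y^{(k)})\tag{2}$$
*for both pairs. Then $(\tilde X,\tilde Y)$ is distributed as $(cX,cY)$ for some $c>0$.*

Condition (2) permits arbitrary tie-breaking. This makes it stable under weak limits, which yields a uniform guarantee.

**Theorem II.5.** *Fix $K,L,m$. Under Assumptions II.1 and II.2, every weakly continuous quality $w$ has $\mathcal R_T(\infty)=o(T)$.*

## III. Fair Mean-Variance Bandit with Batch Preference Feedback

In this section, we give an algorithm for the mean-variance and a lower bound that matches it in $T$.

### A. Algorithm Description

Our algorithm, *Mean-Variance Fair learning with Batch feedback* (MVFB), uses one worker as a ruler for another. For $i<j$, let $X\sim\nu_i$ and $Y\sim\nu_j$, and let
$$\tau_n=\min\{k\ge1:Y^{(k)}>X^{(n)}\},$$
where the $Y^{(k)}$ are partial sums of one sequence. An *$(n,k)$-comparison* ranks $n$ tasks of $i$ against $k$ tasks of $j$. Worker $i$ wins exactly when $\tau_n>k$, for a fresh copy of $\tau_n$.

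The mean and variance of $\tau_n$ grow with slopes
$$r_{ij}=\frac{\mu_i}{\mu_j},\qquad a_{ij}=\frac{\mu_i}{\mu_j^2}\Big(\frac{\sigma_i^2}{\mu_i}+\frac{\sigma_j^2}{\mu_j}\Big).\tag{3}$$
The slopes $r_{ij}$ and $\bar\mu$ give the means. The three slopes $a_{ij}$ on a triangle then give the variances.

Algorithm 1 estimates the two moments of $\tau_n$. It follows the pattern of one-bit estimation [10], first locating the variable and then querying random thresholds near it. Put $J_n=\lceil2n/\mu_0\rceil$.

> **Algorithm 1** Moments$(i,j,n,R)$
>
> 1. Let $u=\lceil\sqrt n\rceil$. Make $n$ comparisons of type $(u,k)$, each with $k$ uniform on $[J_u]$. Let $\tilde r$ be $J_u/u$ times the fraction won by $i$. Let $k_0\in[J_n]$ be nearest to $n\tilde r$.
> 2. Make $R$ comparisons of type $(n,k)$, each with $k\in[J_n]$ drawn from $q(k)\propto(1+|k-k_0|/\sqrt n)^{-2}$. For each, record $\zeta=(\mathbb 1\{i\text{ wins}\}-\mathbb 1\{k<k_0\})/q(k)$.
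> 3. Let $\hat e_1$ and $\hat e_2$ be the averages of $\zeta$ and $(2(k-k_0)+1)\zeta$.
> 4. Return $\hat E_n=k_0+\hat e_1$ and $\hat V_n=\hat e_2-\hat e_1^2$.

Comparisons are made along a graph $G$ on $[K]$. Its degrees are at most an absolute constant $d$, and it contains every triangle $\{i,i+1,i+2\}$ modulo $K$. It also satisfies, with an absolute constant $C$,
$$\sum_ix_i^2\le C\sum_{ij\in G}(x_i-x_j)^2\quad\text{whenever }\sum_ix_i=0.\tag{4}$$
To obtain $G$, take a Margulis expander [16] on $\lceil\sqrt K\rceil^2\le2K$ vertices, merge disjoint pairs until $K$ vertices remain, and add the triangles. Inequality (4) follows by lifting $x$ to the expander.

Let $c_1=\mu_0/(48d\Gamma)$, and let $C_2\ge2$ be a sufficiently large constant depending on $\mu_0$.

> **Algorithm 2** MVFB
>
> **Input:** $f,\rho,K,L,m,\mu_0,\bar\mu$ and $\beta\in[1,\infty]$.
>
> **Init:** Epoch $\ell=0,1,\dots$ has $2^\ell$ rounds. Use $p_i=L/K$ in epochs $0$ and $1$.
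>
> For each $\ell$, run the following steps during epoch $\ell+1$, on the tasks of epoch $\ell$.
>
> 1. Set $B=c_1L2^\ell/K$ and $Q=c_1m2^\ell/K$. If $Q\ge4$, set $n=\lfloor\min\{\sqrt B,Q,C_2\beta^2\log B\}\rfloor$ and $R=\lfloor\min\{B/n,Q\}\rfloor$.
> 2. For each edge $i<j$, set $\hat r_{ij}=1$ and $\hat a_{ij}=0$ if $Q<4$ or if $i$ or $j$ has fewer than $24dB/\mu_0$ tasks. Otherwise run Algorithm 1 with sizes $n$ and $2n$, and set
> $$\hat r_{ij}=(\hat E_{2n}-\hat E_n)/n,\qquad\hat a_{ij}=(\hat V_{2n}-\hat V_n)/n,$$
> clipped to $[\mu_0,1/\mu_0]$ and $[0,\mu_0^{-3}]$. One review serves up to $\lfloor(m+1)/2\rfloor$ disjoint edges.
> 3. Let $\hat x$ minimize $\sum_{ij\in G}(x_i-x_j-\log\hat r_{ij})^2$ subject to $\sum_ix_i=0$. Clip its entries to $[\log\mu_0,-\log\mu_0]$. Set $\hat\mu_i=K\bar\mu e^{\hat x_i}/\sum_je^{\hat x_j}$, clipped to $[\mu_0,1]$.
> 4. For each edge $i<j$, set $D_{ij}=D_{ji}=\hat a_{ij}\hat\mu_j^2/\hat\mu_i$. Set $\hat\sigma_i^2=\hat\mu_i(D_{i,i+1}+D_{i,i+2}-D_{i+1,i+2})/2$, clipped to $[0,1/4]$.
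> 5. Use $\boldsymbol p(\hat{\boldsymbol w})$ throughout epoch $\ell+2$, where $\hat w_i=\rho\hat\mu_i-\hat\sigma_i^2$.

**Theorem III.1.** *Under Assumptions II.1 and II.2, for $T\ge2$ and every instance in $\mathcal D_\beta$, MVFB satisfies*
$$\mathbb E[\mathrm{FR}_T]\le C\left(L\sqrt{KT/m}+\min\left\{\beta\sqrt{KLT\log T},\ K^{1/4}(LT)^{3/4}\right\}\right),$$
*where $C$ depends only on $\mu_0$, $\rho$ and $M/\lambda$. If quality is the mean, MVFB with $\beta=\infty$ and $\hat w_i=\hat\mu_i$ has $\mathbb E[\mathrm{FR}_T]\le CL\sqrt{KT/m}$.*

For $m=L-1$ and fixed $\beta$, the bound is $O(\sqrt{KLT\log T})$. In its dependence on $K$, $L$ and $T$, this is no worse than the guarantees of [1] for numerical rewards.

### B. Regret Lower Bound

**Theorem III.2.** *Under Assumptions II.1–II.3, there is $c=c(K,f,\rho)>0$ such that the following hold for all $T\ge1$, even if reviews return the complete order of up to $K$ batches.*

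1. *For the mean-variance and every $\beta\in[2,\infty]$, we have $\mathcal R_T(\beta)\ge c\min\{\beta\sqrt T,T^{3/4}\}$.*
2. *For the mean-variance with batches of size at most $n_{\max}$, we have $\mathcal R_T(\infty)\ge cT/n_{\max}$.*
3. *For the mean, we have $\mathcal R_T(2)\ge c\sqrt T$.*

The hard rewards take one of two coarse values, perturbed at a fine scale $\eta$ that changes the variance by order $\eta$. In a small batch the perturbation only breaks ties, and tie-breaking does not reveal its scale. The scale becomes visible in batches of about $\eta^{-2}$ tasks. About $\eta^{-2}$ reviews of such batches are then needed, for a total of $\eta^{-4}$ tasks.

## IV. Fair CVaR Bandit with Batch Preference Feedback

We now measure quality by the average of the worst $\alpha$-fraction of rewards. For a distribution function $F$ and $\alpha\in(0,1)$, this is $\mathrm{CVaR}_\alpha=\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$. It is weakly continuous, so Theorem II.5 gives regret $o(T)$. The next theorem shows that little more is possible.

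**Theorem IV.1.** *Let $w=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$. Under Assumptions II.1–II.3, there is $c=c(K,f,\alpha)>0$ such that, for all sufficiently large $T$,*
$$\mathcal R_T(5)\ge\frac{cT}{(\log T)^8}.$$
*This holds even if reviews return the complete order of up to $K$ batches.*

For the distributions in the proof, large batches reveal essentially only moments, and small batches reveal only polylogarithmically many numbers. We match all of these with the Borsuk–Ulam theorem, a device familiar from nonlinear approximation [17].

## V. Conclusion

Rankings of unequal batches let a platform learn the fair policy defined by the actual rewards, without a parametric preference model. The mean costs $\sqrt T$. The mean-variance costs $T^{3/4}$ in general and nearly $\sqrt T$ for bounded densities, while CVaR costs nearly $T$. This gives a statistical reason to prefer the mean-variance when feedback is ordinal.

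Our lower bounds treat $K$ as fixed, and we have not determined the optimal dependence on $K$, $L$ and $m$. The factor $\sqrt{\log T}$ for bounded densities and a quantitative upper bound for CVaR also remain open. So do the rates when tasks may be reviewed repeatedly.

## Appendix

The positive constants $c,C$ may change from line to line. They depend only on the parameters allowed in the theorem being proved.

### A. Proof of Theorem II.4

We use three classical facts.

* **Analytic forms [18].** Call an injective holomorphic germ $(\mathbb C,0)\to\mathbb C^2$, taken up to reparametrization, a *branch*. The analytic continuations of a branch form a connected Riemann surface $\mathcal X$ with a nonconstant holomorphic map to $\mathbb C^2$. Every entire map $\mathbb C\to\mathbb C^2$ that parametrizes this branch at $0$ factors holomorphically through $\mathcal X$, sending $0$ to that branch.
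* **Pólya's theorem [19].** If $F,g$ are nonconstant entire functions and $F\circ g$ has finite order, then $g$ is a polynomial or $F$ has order zero.
* **Wiman's theorem [20, Ch. 3].** A nonconstant entire $F$ of order less than $1/2$ has $\limsup_{r\to\infty}\min_{|z|=r}|F(z)|=\infty$. In particular, it is unbounded on every unbounded connected set.

Common factors of entire functions, as used in Part 2, are studied in [21].

**Part 1: The comparisons determine a curve.**

By the law of large numbers, $W$ determines $s_0=\mathbb EY/\mathbb EX$. If $X$ and $Y$ are both constant, then $W(n,k)=0$ whenever $n/k<s_0$.

Suppose that they are not both constant, and let $\Lambda_X,\Lambda_Y$ be their log moment generating functions. For $s$ near $s_0$, the implicit function theorem shows that the strictly convex function $s\Lambda_X(z)+\Lambda_Y(-z)$ has an analytic minimizer $z(s)$, with
$$z(s_0)=0,\qquad z'(s_0)=-\frac{\mathbb EX}{s_0\operatorname{Var}X+\operatorname{Var}Y}<0 .$$
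Let $J(s)$ be the minimum value.

For rational $s=a/b$ slightly below $s_0$, the variable $X^{(a)}-Y^{(b)}$ has negative mean and takes both signs. Cramér's theorem applies to both sides of (2) and gives
$$\lim_{n\to\infty}\frac1{nb}\log W(na,nb)=J(s)>-\infty .$$
Hence $W$ distinguishes the constant case, in which the theorem is immediate. In the remaining case, $W$ determines the analytic function $J$ near $s_0$.

Put $\Phi(z)=(\mathbb Ee^{zX},\mathbb Ee^{-zY})$, and define $\tilde\Phi$ in the same way. Differentiating the minimum gives
$$\Phi(z(s))=\big(e^{J'(s)},\,e^{J(s)-sJ'(s)}\big).$$
Since $z'(s_0)\ne0$ and $\Phi'(0)\neq0$, the maps $\Phi$ and $\tilde\Phi$ parametrize the same branch at $0$.

**Part 2: The curve determines the distributions.**

Both maps factor through the surface $\mathcal X$ of this branch. Its universal cover is not the disc, by Liouville's theorem. It is not the sphere, because $\mathcal X$ carries a nonconstant holomorphic function. So it is $\mathbb C$, and lifting gives nonconstant entire functions $F_1,F_2,g,\tilde g$ with
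$$\Phi=(F_1\circ g,F_2\circ g),\qquad\tilde\Phi=(F_1\circ\tilde g,F_2\circ\tilde g),\qquad g(0)=\tilde g(0)=0 .$$
The two coordinates of $\Phi$ have order at most one. The first has modulus at most $1$ on $\{\operatorname{Re}z\le0\}$, and the second on $\{\operatorname{Re}z\ge0\}$.

If $g$ were transcendental, then $F_1$ and $F_2$ would have order zero by Pólya's theorem. By Wiman's theorem, $g$ would map each of the two half-planes to a bounded set. This contradicts Liouville's theorem.

Suppose that $g$ has degree $e\ge2$. For large real $x$, the equation $g(z)=g(x)$ has a root $z=x\exp(2\pi\mathrm i\lfloor e/2\rfloor/e)(1+o(1))$, which has negative real part. Then $\mathbb Ee^{xX}=|\mathbb Ee^{zX}|\le1$. This is false because $\mathbb EX>0$.

Thus $g$ is linear, and so is $\tilde g$ by the same argument. It follows that $\tilde\Phi(z)=\Phi(cz)$, and differentiation at $0$ gives $c=\mathbb E\tilde X/\mathbb EX>0$. This completes the proof of Theorem II.4. □

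### B. Proof of Theorem II.5

Let $W_j^\nu(n,k)$ be the probability that worker $1$ wins an $(n,k)$-comparison against worker $j$ in instance $\nu$. We claim that for each $\varepsilon>0$ there is $N$ such that, for $\nu,\tilde\nu\in\mathcal D_\infty$,
$$\max_{j\ge2,\ n,k\le N}|W_j^\nu(n,k)-W_j^{\tilde\nu}(n,k)|\le1/N\quad\Longrightarrow\quad\max_i|w(\nu_i)-w(\tilde\nu_i)|\le\varepsilon .$$

Otherwise, take a counterexample for each $N$. The set $\mathcal D_\infty$ is weakly compact. Along a subsequence, both instances converge and all their comparison probabilities converge to common limits. By the portmanteau theorem, these limits satisfy (2) for both limiting instances.

Theorem II.4 now gives a scale factor for each pair $(1,j)$. The factors agree because the pairs share worker $1$, and they equal $1$ because $\bar\mu$ is fixed. The two limiting instances therefore coincide, contradicting the continuity of $w$.

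Now select workers uniformly for $T_\varepsilon$ rounds. Choose $T_\varepsilon$, independently of the instance, so that with probability at least $1-\varepsilon$ these finitely many probabilities are all estimated within $1/(2N)$. Then commit to the fair policy of an instance consistent with the estimates, if one exists. By (1),
$$\mathcal R_T(\infty)\le2LT_\varepsilon+2L(1+M/\lambda)\varepsilon T .$$
Since $\varepsilon$ is arbitrary, this completes the proof of Theorem II.5. □

### C. Proof of Theorem III.1

**Part 1: The moments of $\tau_n$.** Fix an edge $i<j$, and write $r=r_{ij}$ and $a=a_{ij}$.

**Lemma A.1.** *We have $0\le\mathbb E\tau_n-rn\le1/\mu_0$ and $|\operatorname{Var}\tau_n-an|\le C\sqrt n$.*

*Proof.* The overshoot $O=Y^{(\tau_n)}-X^{(n)}$ lies in $(0,1]$, and
$$\mu_j\tau_n-n\mu_i=Z+O,\qquad Z=(X^{(n)}-n\mu_i)-(Y^{(\tau_n)}-\tau_n\mu_j).$$
Wald's identities, conditional on $X^{(n)}$, give $\mathbb EZ=0$ and $\mathbb EZ^2=n\sigma_i^2+\sigma_j^2\mathbb E\tau_n$. The first claim follows, and it implies $|\mathbb EZ^2-\mu_j^2an|\le C$. Finally,
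$$|\operatorname{Var}(Z+O)-\operatorname{Var}Z|\le2\sqrt{\mathbb EZ^2}+1\le C\sqrt n .\qquad\square$$

The next lemma is a quantitative version of the exponential renewal estimates of Stone [22].

**Lemma A.2.** *Suppose that both densities are at most $\beta$, and put $\epsilon_n=\beta^7e^{-cn/\beta^2}$. There are $b_1,b_2$, independent of $n$, such that for $n\ge2$,*
$$|\mathbb E\tau_n-rn-b_1|\le C\epsilon_n,\qquad|\operatorname{Var}\tau_n-an-b_2|\le Cn\epsilon_n .$$

*Proof.* Let $\psi(s)=\mathbb Ee^{sX}$ and $\varphi(s)=\mathbb Ee^{-sY}$.

For $|t|\ge1$ and any phase $\theta$, the set of $y\in[0,1]$ with $\operatorname{dist}(ty+\theta,2\pi\mathbb Z)\le1/(10\beta)$ has measure at most $1/(2\beta)$. It therefore has probability at most $1/2$. Since $|\varphi(\mathrm it)|=\mathbb E\cos(tY+\theta)$ for a suitable $\theta$, we obtain
$$|\varphi(\mathrm it)|\le1-\frac1{500\beta^2}\qquad(|t|\ge1).\tag{5}$$

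Put $\gamma=1/(2000\beta^2)$ and consider the strip $|\operatorname{Re}s|\le\gamma$. If $|\operatorname{Im}s|\ge1$, then (5) gives $|1-\varphi(s)|\ge4\gamma-(e^\gamma-1)\ge2\gamma$. If $|\operatorname{Im}s|\le1$, then
$$\operatorname{Re}\frac{1-\varphi(s)}s=\mathbb E\int_0^Y\operatorname{Re}e^{-su}\,du\ge\frac{\mu_0}2 .$$
So the only zero of $1-\varphi$ in the strip is a simple zero at $0$. Moreover, $|1-\varphi|\ge\mu_0\gamma/2$ on $\operatorname{Re}s=-\gamma$.

By Plancherel's theorem, $\psi^n$ is integrable on vertical lines for $n\ge2$. Laplace inversion gives, for $k\ge0$,
$$\mathbb P(\tau_n>k)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\gamma}\psi^n\varphi^k\,\frac{ds}s .$$
Summing with weights $1$ and $2k+1$ yields
$$\mathbb E\tau_n=\frac1{2\pi\mathrm i}\int\frac{\psi^n\,ds}{s(1-\varphi)},\qquad\mathbb E\tau_n^2=\frac1{2\pi\mathrm i}\int\frac{\psi^n(1+\varphi)\,ds}{s(1-\varphi)^2}.$$

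Move both contours to $\operatorname{Re}s=-\gamma$. The horizontal parts vanish because of the factor $1/s$. The residues at $0$ are polynomials $P_1(n)$ and $P_2(n)$. On the new line, $|\psi|\le e^{-\gamma\mu_0/2}$ and $\int|\psi|^2\le2\pi\beta$. Each remaining integral is thus at most $C\beta\gamma^{-3}e^{-(n-2)\gamma\mu_0/2}\le C\epsilon_n$.

Letting $n\to\infty$ in Lemma A.1 shows that $P_1(n)=rn+b_1$ with $|b_1|\le1/\mu_0$. Hence $\operatorname{Var}\tau_n$ is within $Cn\epsilon_n$ of the polynomial $P_2-P_1^2$. By Lemma A.1 again, this polynomial equals $an+b_2$. □

**Part 2: The error on one edge.**

**Lemma A.3.** *Algorithm 1 satisfies*
$$\|\hat E_n-\mathbb E\tau_n\|_2\le C\sqrt{n/R}+Ce^{-cn},\qquad\mathbb E|\hat V_n-\operatorname{Var}\tau_n|\le Cn/\sqrt R+Ce^{-cn}.$$

*Proof.* Let $\bar\tau_n=\min\{\tau_n,J_n+1\}$. For $k\ge J_n$, Hoeffding's inequality gives $\mathbb P(\tau_n>k)\le e^{-k\mu_0^2/2}$. So truncation changes the mean and the variance by at most $Ce^{-cn}$.

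For $k\le J_n$, the same inequality bounds $\mathbb P(\tau_n>k)$ when $k\ge rn$, and $\mathbb P(\tau_n\le k)$ when $k\le rn$, by $e^{-c(k-rn)^2/n}$. Hence $\mathbb E|\bar\tau_n-rn|^5\le Cn^{5/2}$.

The estimate $\tilde r$ is an average of $n$ independent bounded variables. Its mean is $(\mathbb E\bar\tau_u-1)/u$, which is within $C/\sqrt n$ of $r$. Hence $\mathbb E|k_0-rn|^5\le Cn^{5/2}$. For a fresh copy of $\bar\tau_n$, put
$$\Delta=|\bar\tau_n-k_0|,\qquad A=\mathbb E[(1+\Delta/\sqrt n)^5\mid k_0].$$
Then $A\ge1$ and $\mathbb EA\le C$.

For any function $h$,
$$h(\bar\tau_n)-h(k_0)=\sum_{k=1}^{J_n}\big(h(k+1)-h(k)\big)\big(\mathbb 1\{\tau_n>k\}-\mathbb 1\{k<k_0\}\big).$$
Thus, given $k_0$, the average $\hat e_s$ is unbiased for $e_s=\mathbb E[(\bar\tau_n-k_0)^s\mid k_0]$, for $s=1,2$.

At most $\Delta$ terms of the sum are nonzero, and they have $|k-k_0|\le\Delta$. Also, $1/q(k)\le3\sqrt n(1+|k-k_0|/\sqrt n)^2$. Therefore
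$$\operatorname{Var}(\hat e_s\mid k_0)\le\frac{3\sqrt n}R\,\mathbb E\big[\Delta(2\Delta+1)^{2s-2}(1+\Delta/\sqrt n)^2\mid k_0\big]\le\frac{Cn^sA}R .$$
To finish, use $|e_1|\le\sqrt nA^{1/5}$ and $|\hat e_1^2-e_1^2|\le|\hat e_1-e_1|^2+2|e_1||\hat e_1-e_1|$, and average over $k_0$. □

Clipping cannot increase an error. When step 2 of MVFB runs Algorithm 1, the three lemmas therefore give
$$\|\hat r-r\|_2+\mathbb E|\hat a-a|\le C\big(R^{-1/2}+\min\{n^{-1/2},\epsilon_n\}\big),\tag{6}$$
where $\epsilon_n=\infty$ if $\beta=\infty$. Define
$$\varepsilon_\ell=Q^{-1/2}+\min\big\{B^{-1/4},\ \beta\sqrt{\log(2T)/B}\big\}.$$
We check that (6) is at most $C\varepsilon_\ell$, according to which term determines $n$.

* If the term is $Q$, then $R=n$ and (6) is at most $CQ^{-1/2}$.
* If it is $\sqrt B$, then (6) is at most $C(Q^{-1/2}+B^{-1/4})$. Here $B^{-1/4}\le\beta\sqrt{C_2\log B/B}$.
* If it is $C_2\beta^2\log B$, then $\beta^7\le B^2$, so $\epsilon_n\le1/B$ for large $C_2$. Also $R^{-1/2}\le C(Q^{-1/2}+\beta\sqrt{\log B/B})$, and $\beta\sqrt{\log B/B}\le B^{-1/4}$.

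We used $Q\le B\le T$. When $Q<4$, the bound $C\varepsilon_\ell$ holds trivially.

**Part 3: Feasibility and regret.**

Since $R\ge n$ and $J_n\le3n/\mu_0$, an edge uses at most $5R\le5Q$ comparisons. It uses at most $24nR/\mu_0\le24B/\mu_0$ tasks from each endpoint.

Split $G$ into at most $2d$ matchings. One comparison on every edge of a matching takes at most $\lceil K/m\rceil\le2K/m$ reviews. Each of these reviews has at most $m+1$ batches and so returns their complete order. The total number of reviews is at most $20dKQ/m\le2^\ell$, which fits in the next epoch.

Every policy used has $p_i\ge L/(K\Gamma)$. Given the past, a worker's number of tasks in epoch $\ell$ is binomial with mean at least $48dB/\mu_0$. She is therefore short of tasks with probability at most $e^{-B}$. These counts are independent of the unreviewed rewards, and all estimates are bounded. Hence the error bound $C\varepsilon_\ell$ holds unconditionally on every edge.

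Let $x_i=\log\mu_i-K^{-1}\sum_j\log\mu_j$. Least squares is an orthogonal projection in the space of edge differences, so (4) gives
$$\mathbb E\|\hat x-x\|_2^2\le C\sum_{ij\in G}\mathbb E(\log\hat r_{ij}-\log r_{ij})^2\le CK\varepsilon_\ell^2 .$$
After clipping, $e^{\hat x_i}\in[\mu_0,1/\mu_0]$. The normalization inequality preceding (1) then yields $\mathbb E\|\hat\mu-\mu\|_1\le CK\varepsilon_\ell$.

By (3), step 4 is exact on the true values. It is Lipschitz on the clipped ranges, and each input is used a bounded number of times. Hence $\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w\|_1\le CK\varepsilon_\ell$. By (1),
$$\mathbb E[\mathrm{FR}_T]\le6L+CL\sum_{\ell:\,2^\ell\le T}2^\ell\varepsilon_\ell .$$
Summing the geometric series gives the first claim. Note that $\Gamma\le1+|I|M/\lambda$, so the constant has the stated dependence.

For the mean, take $\beta=\infty$. Lemmas A.1 and A.3 give
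$$\|\hat r-r\|_2\le C/n\le C(B^{-1/2}+Q^{-1})\le CQ^{-1/2}.$$
The same argument then applies with $\varepsilon_\ell=Q^{-1/2}$. This completes the proof of Theorem III.1. □

### D. Proof of Theorem III.2

We use the standard two-point bound. Suppose that the fair policies of two instances are at $\ell_1$-distance at least $\Delta$. Suppose also that, for every algorithm, their histories are within total variation $1/2$. Coupling the histories shows that
$$\mathcal R_T\ge T\Delta/4.\tag{7}$$

**Part 1: The instances.**

Let $\xi$ be uniform on $\{-\frac12,\frac12\}$. Independently, let $U$ have density $g(u)=\frac{128}{35}\cos^8(\pi u)$ on $[-\frac12,\frac12]$. For $0<\eta\le1/4$, a reward of worker $i$ is
$$\tfrac13\big(\tfrac32+\xi+\eta(s_i\xi+U)\big),\qquad s_1=1,\quad s_i=0\ \ (i>1).$$
It lies in $[0,1]$, has mean $1/2$, and has density at most $6/\eta$. Its variance is $\big((1+\eta s_i)^2/4+\eta^2\operatorname{Var}U\big)/9$.

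At $\eta=0$ all qualities agree. The derivative of $w_1$ there is $-1/18$, and the other derivatives vanish. By Assumption II.3, there is $\eta_0>0$ such that
$$|p_1^*(\eta)-p_1^*(\eta')|\ge c|\eta-\eta'|\qquad(0<\eta,\eta'\le\eta_0).\tag{8}$$
Below we decrease $\eta_0$ as needed, in a way that depends only on $K$.

Consider a review of $h\le K$ batches with sizes $n_1,\dots,n_h$ and total size $\bar n$. In batch $j$, let $Z_j$ and $W_j$ be the sums of the $\xi$'s and the $U$'s, and let $s_j$ now denote the coefficient of its worker. Three times its total reward is
$$Y_j=N_j+\eta V_j,\qquad N_j=\tfrac32n_j+Z_j\in\mathbb Z,\qquad V_j=s_jZ_j+W_j .$$
We have $|V_j|\le n_j$ and $\frac34n_j\le Y_j\le\frac94n_j$.

**Part 2: The information in one review.**

**Lemma A.4.** *The probability $P(\eta)$ of any given order is continuously differentiable. For $\eta\le\eta_0$,*
$$|P'(\eta)|\le C\eta\sqrt{\bar nP(\eta)} .$$

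*Proof.* Label the batches so that the order is $E=\{Y_1>\dots>Y_h\}$.

*Step 1: Rare orders.* Suppose that $\xi$ and the reward were observed for every task. Their joint density is $C^1$ in $\eta$, with locally uniformly bounded support, so $P$ is $C^1$. The score of one task is
$$-\eta^{-1}\big(1+(s\xi+U)g'(U)/g(U)\big).$$
It has mean zero and fourth moment at most $C\eta^{-4}$. The total score therefore has $L^4$ norm at most $C\sqrt{\bar n}/\eta$. Hölder's inequality gives $|P'|\le C\sqrt{\bar n}\,\eta^{-1}P^{3/4}$, which proves the lemma when $P\le\eta^8$. From now on, assume $P>\eta^8$.

*Step 2: A boundary formula.* Given the integer parts, $E$ is the event that
$$V_j-V_{j+1}>(N_{j+1}-N_j)/\eta\quad\text{for all }j<h .$$
The vector of these differences has a continuous, compactly supported conditional density that does not depend on $\eta$. Differentiating in the thresholds gives one term for each face $Y_i=Y_{i+1}$.

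On that face, $W_i$ equals
$$\omega_i=(N_{i+1}-N_i)/\eta+V_{i+1}-s_iZ_i .$$
The remaining inequalities say that the batches other than $i$ are in the prescribed order. Call this event $F_i$, and note that it does not involve batch $i$. If $g_n$ is the density of $U^{(n)}$, then
$$|P'|\le\sum_{i<h}H_i,\qquad H_i=\eta^{-2}\,\mathbb E\big[\mathbb 1_{F_i}\,|N_i-N_{i+1}|\,g_{n_i}(\omega_i)\big].$$

Fix $i$ with $H_i\ne0$, and put $n=n_i$. Some configuration has $F_i$, $Y_i=Y_{i+1}$ and $N_i\ne N_{i+1}$. The deterministic bounds on $Y_j$ and $V_j$ then force
$$n_{i+1}\le3n,\qquad n_j\ge n/3\ \ (j\le i+1),\qquad n\ge1/(4\eta).\tag{9}$$

*Step 3: Summing over batch $i$.* Let $b_n$ be the mass function of $Z_i$. We use
$$b_n(x),\ g_n(x)\le Cn^{-1/2}e^{-4|x|/\sqrt n},\qquad b_n(z)\le Cn^{-1/2}\,\mathbb P(|Z_i-z|\le2\sqrt n).\tag{10}$$
For the first bounds, split the sum into two halves. One half must have magnitude at least $|x|/2$. Apply Hoeffding's inequality to that half and the local limit bound $C/\sqrt n$ to the other.

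For the last bound, if $|z|\ge\sqrt n$, the $\lfloor\sqrt n\rfloor$ lattice points next to $z$ in the direction of zero each have mass at least $b_n(z)$. If $|z|<\sqrt n$, the window has probability at least $3/4$ by Chebyshev's inequality.

Condition on all other batches. For a value $z$ of $Z_i$, let $k=N_i-N_{i+1}$ be the resulting integer. Since $|k|/\eta\le|\omega_i|+|z|+|V_{i+1}|$, (10) gives
$$b_n(z)^{1/4}g_n(\omega_i)\le Cn^{-5/8}\,e^{|V_{i+1}|/\sqrt n}\,e^{-|k|/(\eta\sqrt n)}.$$

Put $\Theta=\mathbb P(|N_i-N_{i+1}|\le3\sqrt n\mid N_{i+1})$. If $|k|\le\sqrt n$, then $b_n(z)^{3/4}\le Cn^{-3/8}\Theta^{3/4}$ by (10). If $|k|>\sqrt n$, we use $b_n(z)^{3/4}\le Cn^{-3/8}$ and $e^{-|k|/(2\eta\sqrt n)}\le e^{-1/(2\eta)}$.

For every $x>0$,
$$\sum_{k\in\mathbb Z}|k|e^{-|k|/x}=\frac1{2\sinh^2(1/(2x))}\le Cx^3 .$$
Taking $x=2\eta\sqrt n$, we obtain
$$H_i\le C\eta\sqrt n\;\mathbb E\Big[\mathbb 1_{F_i}\,e^{|V_{i+1}|/\sqrt n}\big(\Theta^{3/4}+e^{-1/(2\eta)}\big)\Big].$$
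By (9), $\mathbb Ee^{4|V_{i+1}|/\sqrt n}\le C$. With $A=F_i\cap\{|N_i-N_{i+1}|\le3\sqrt n\}$, Hölder's inequality yields
$$H_i\le C\eta\sqrt n\,\big(\mathbb P(A)^{3/4}+e^{-1/(2\eta)}\big).\tag{11}$$

*Step 4: Shifting $A$ into $E$.* Let $A'$ be the part of $A$ on which $\eta|V_i|\le\sqrt n$, $\eta|V_{i+1}|\le\sqrt n$, and $|Z_j|\le n_j/8$ for all $j\le i$. By (9) and Hoeffding's inequality, $\mathbb P(A\setminus A')\le Ce^{-c/\eta}$.

On $A'$ we have $|Y_i-Y_{i+1}|\le5\sqrt n$. Together with $F_i$, this shows that every gap $Y_j-Y_{j+1}$ with $j\le i$ is at least $-5\sqrt n$. The gaps with $j>i$ are positive.

For $j\le i$, increase $Z_j$ by $t_j=12(i+1-j)\lceil\sqrt n\rceil$, leaving the $W_j$ fixed. If $\eta\le1/(2K)$, each of the first $i$ gaps increases by at least $6\sqrt n$, and the others do not change. This translation therefore maps $A'$ into $E$.

For small $\eta_0$, (9) ensures that the shifted values satisfy $|Z_j+t_j|\le n_j/4$. In this range,
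$$\left|\log\frac{b_{n_j}(z)}{b_{n_j}(z+1)}\right|=\left|\log\frac{n_j/2+z+1}{n_j/2-z}\right|\le\frac{C(|z|+1)}{n_j}.$$
Since $t_j\le C\sqrt{n_j}$, on $A'$ we have
$$\Lambda:=\prod_{j\le i}\frac{b_{n_j}(Z_j)}{b_{n_j}(Z_j+t_j)}\le C\exp\Big(C\sum_{j\le i}|Z_j|/\sqrt{n_j}\Big).$$
Hence $\mathbb E[\mathbb 1_{A'}\Lambda^2]\le C$. A change of variables gives $\mathbb E[\mathbb 1_{A'}/\Lambda]\le P$. By Hölder's inequality,
$$\mathbb P(A')\le\mathbb E[\mathbb 1_{A'}/\Lambda]^{2/3}\,\mathbb E[\mathbb 1_{A'}\Lambda^2]^{1/3}\le CP^{2/3}.$$

Substituting in (11) gives $H_i\le C\eta\sqrt n(\sqrt P+e^{-c/\eta})$. Since $P>\eta^8$, the exponential term is at most $C\sqrt P$. Summing over $i$ proves the lemma. □

**Part 3: The regret bounds.**

Summing over at most $K!$ orders shows that a review has Fisher information at most $C\eta^2\bar n$.

Fix the internal randomness of an algorithm. Each review uses fresh rewards, so the score of the history is a sum of martingale differences. At most $LT$ tasks are reviewed, so the history has Fisher information at most $C\eta^2T$. By Cauchy–Schwarz, its probabilities satisfy $\sum_{\mathcal H}|\partial_\eta\mathbb P_\eta(\mathcal H)|\le C\eta\sqrt T$. Integrating, and averaging over the internal randomness, gives
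$$\mathrm{TV}(\mathbb P_\eta,\mathbb P_{\eta+\delta})\le C\delta\eta\sqrt T\qquad(0<\delta\le\eta\le\eta_0/2).$$

Suppose that $\beta\ge12/\eta_0$. Choose
$$\eta=\max\{6/\beta,\ \eta_0T^{-1/4}/2\},\qquad\delta=\frac{c'}{\eta\sqrt T},$$
with $c'$ so small that $\delta\le\eta$ and the total variation is at most $1/2$. Both instances lie in $\mathcal D_\beta$. Equations (7) and (8) give
$$\mathcal R_T(\beta)\ge c\sqrt T/\eta\ge c\min\{\beta\sqrt T,T^{3/4}\}.$$

For $2\le\beta<12/\eta_0$, it suffices to prove a bound $c\sqrt T$. Start with all rewards uniform on $[0,1]$, and put $\theta=1/(2\sqrt T)$. Changing the density of worker $1$ to $1+\theta\cos2\pi x$ preserves her mean and raises her variance by $\theta/(2\pi^2)$. Even if all rewards are revealed, the Kullback–Leibler divergence is at most $T\theta^2/2$. Pinsker's inequality and (7) finish the proof of claim 1.

For claim 3, instead give workers $1$ and $2$ the densities $1\pm\theta(2x-1)$. Their means become $1/2\pm\theta/6$ and the divergence is at most $2T\theta^2/3$, so the same argument applies.

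For claim 2, take $\eta=\min\{\eta_0,1/(4n_{\max})\}$. For both $\eta$ and $\eta/2$, the order of the $Y_j$ is the lexicographic order of the pairs $(N_j,V_j)$. The histories thus have the same distribution, and (7) and (8) give $cT/n_{\max}$. This completes the proof of Theorem III.2. □

### E. Proof of Theorem IV.1

**Part 1: The instances.**

Workers $2,\dots,K$ have rewards uniform on $[\frac13,\frac23]$. Let $x_\alpha=(1+\alpha)/3$.

Choose a Lipschitz function $H$ on $[\frac13,\frac23]$ that vanishes at both ends, has integral zero, and equals $1$ on an interval $[x_\alpha-\kappa,x_\alpha+\kappa]$ with $\kappa>0$. Choose $0<q_0\le\kappa$ with $3q_0\|H'\|_\infty\le1$. Let $\Psi$ be smooth and supported in $[-\frac12,\frac12]$, with $\Psi(0)>0$, $\Psi'(0)=0$ and $|\Psi''|\le1$.

Let $n_0=\lceil C_0\log T\rceil$ for a large constant $C_0$, and set
$$D=2n_0^2(2Kn_0+1)(n_0+1),\qquad\delta=\frac{q_0}{D+1},\qquad x_l=x_\alpha-l\delta\quad(0\le l\le D).$$
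For $q\in[0,q_0]$ and $v\in[-1,1]^{D+1}$, worker $1$ has distribution function
$$F_{q,v}(x)=3\big(x-\tfrac13\big)+3qH(x)+\delta\sum_{l=0}^Dv_l\,\Psi'\Big(\frac{x-x_l}\delta\Big),\qquad x\in[\tfrac13,\tfrac23].$$
The bumps have disjoint interiors. So the density $g_{q,v}$ lies in $[1,5]$, and the mean is $1/2$.

When $q=l\delta$, we have $F_{q,v}(x_l)=\alpha$ for every $v$. Consequently,
$$\mathrm{CVaR}_\alpha(F_{q,v})=x_l-\frac1\alpha\int_{1/3}^{x_l}F_{q,v}=\mathrm{CVaR}_\alpha(F_{q,0})-\frac{v_l\delta^2\Psi(0)}\alpha .\tag{12}$$

Consider the integrals
$$\int_{j/3}^{(j+1)/3}y^e\,g_{q,v}^{*n}(y)\,dy,\qquad1\le n\le n_0,\quad0\le j<2n_0,\quad0\le e\le2Kn_0 .\tag{13}$$
Each is a polynomial in $q$ of degree at most $n_0$, with coefficients continuous in $v$. Together, the coefficients define a continuous map from $[-1,1]^{D+1}$ to $\mathbb R^D$.

By the Borsuk–Ulam theorem, this map takes the same value at some pair $v,-v$ on the boundary of the cube. Choose $l$ with $|v_l|=1$, and fix $q=l\delta$. Our two instances are given by $F_{q,v}$ and $F_{q,-v}$, and they agree on all the integrals (13). By (12) and Assumption II.3, their fair policies are at distance at least $c\delta^2\ge c/(\log T)^8$.

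**Part 2: The histories are close.**

A review without worker $1$ has the same distribution in both instances.

Suppose that her batch has size $n\le n_0$, so its total $y$ lies in $[0,2n_0/3]$. Given $y$, an order has probability $G^+(y)G^-(y)$. Here $G^+(y)$ is the probability that the batches placed above hers are correctly ordered and exceed $y$, and $G^-(y)$ is defined likewise for those below.

On each interval $[j/3,(j+1)/3]\subset[0,2n_0/3]$, the density $\phi$ of any other batch is a polynomial of degree less than $2n_0$. Indeed, a batch of size $k$ gives degree at most $k-1$, and its density vanishes on this range if $k\ge2n_0$.

Starting from the constant $1$, adding a batch replaces $G^-$ by $\int_0^y\phi G^-$, or replaces $G^+$ by a constant minus $\int_0^y\phi G^+$. Each step raises the piecewise degree by at most $2n_0$. So $G^+G^-$ has degree at most $2Kn_0$ on each interval. By (13), the review has exactly the same distribution in both instances.

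Now suppose that her batch has size $n_0<n\le T$. By (13) with $n=1$, her two reward distributions share their first $n_0$ moments. Their characteristic functions therefore differ by at most $2/(n_0+1)!$ on $[-1,1]$. Outside $[-1,1]$, both have modulus at most $1-c$, by (5) with $\beta=5$. Their squared moduli have integral at most $10\pi$.

Fourier inversion shows that the densities of the two batch totals differ everywhere by at most
$$C\Big(\frac n{(n_0+1)!}+(1-c)^{n-2}\Big).$$
They are supported on an interval of length at most $T$. For large $C_0$ and $T$, their total variation distance is thus at most $1/(2T)$.

There are at most $T$ reviews, each using fresh rewards. Coupling them in turn shows that the histories are within total variation $1/2$. The bound (7) now gives $\mathcal R_T(5)\ge cT/(\log T)^8$. This completes the proof of Theorem IV.1. □
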